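\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\svec}{svec}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}

\title{Learning Symmetric Mixed Linear Regressions under General Switching:\\ Sharp Excitation Condition and Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a symmetric mixed linear regression, a hidden label decides whether each output is produced by the parameter $\beta^*$ or by $-\beta^*$. For data generated under feedback, Liu, Liu and Guo obtained a recursive estimate with squared error $O(n^{\kappa}/\lambda_{\min}(n))$, where $\kappa>2/3$ and $\lambda_{\min}(n)$ is the smallest eigenvalue of the information matrix. Their theorem needs a constant mixing probability, Gaussian noise and slowly growing regressors. We remove these three requirements and improve the rate. Our algorithm combines weighted least squares for the squared outputs with a convex program of fixed size. The labels may be deterministic, Markovian or state dependent, provided that one submodel dominates the information matrix. For mean-square bounded regressors the squared error is $O(\sqrt{n\log n}/\mu_n)$ almost surely, where $\mu_n$ is the margin of dominance, and the estimates converge as soon as $\mu_n/\sqrt n\to\infty$. When the mixing probability varies arbitrarily but stays above a constant larger than $1/2$, and the regressors grow slowly, $\mu_n$ can be replaced by $\lambda_{\min}(n)$. We prove that in this setting no estimator can weaken the excitation condition or improve the order of the error bound, including its logarithmic factor, even with Gaussian noise and bounded regressors.
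\end{abstract}

\section{Introduction}

A mixed linear regression (MLR) describes data that come from several linear submodels, with no record of which submodel produced which observation. In statistics the hidden labels are usually drawn with fixed probabilities. In control the same model appears as a switched or piecewise linear system, and there the labels follow a schedule, a Markov chain or the state of the plant. The regressors are also shaped by feedback, so that independence, stationarity and persistent excitation (PE) cannot be taken for granted. It is therefore natural to ask how much excitation is needed to learn an MLR when neither the regressors nor the labels have a known law.

The available methods fall into three groups.
\textit{i) Likelihood methods}: For independent and identically distributed (i.i.d.) Gaussian regressors, the expectation-maximization (EM) algorithm converges locally \citep{bwy}, and globally for two symmetric components \citep{kwon}. Online versions have been analyzed for asymptotically stationary and ergodic data \citep{llg23,llg24}.
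\textit{ii) Lifting methods}: Polynomial identities remove the labels at the price of a larger parameter. This gives moment and convex estimators for i.i.d.\ data \citep{chaganty,cyc}, and algebraic estimators that tolerate general switching \citep{vidal,hojjatinia}. They need the lifted regressors to be exciting, which may fail even when the original regressors are PE.
\textit{iii) Robust methods}: The less frequent submodel can be treated as a source of outliers. \citet{dpt} recover a linear function exactly from i.i.d.\ regressors when each output is corrupted with probability at most a constant below $1/2$, but their uncorrupted outputs are noise free.

The work closest to ours is that of \citet{llg25} on the symmetric model $y_{n+1}=z_n\beta^{*\top}\phi_n+w_{n+1}$, $z_n=\pm1$. They assume that $z_n=1$ with a constant conditional probability $p\ne1/2$, that the noise is Gaussian with known variance, and that $\|\phi_n\|^2=O(n^\delta)$ for a known $\delta\in[0,1/2)$. They estimate the direction of $\beta^*$ by least squares (LS) and its length by an EM recursion. Their main theorem states that, almost surely (a.s.),
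\begin{equation}\label{old}
\|\beta_{n+1}-\beta^*\sgn(2p-1)\|^2=O\Big(\frac{n^{\kappa}}{\lambda_{\min}(n)}\Big),\qquad
\kappa=\max\Big\{\frac12+\delta,\frac{2+\delta}{3}\Big\}+\varepsilon,
\end{equation}
where $\varepsilon>0$ is arbitrarily small and $\lambda_{\min}(n)$ is the smallest eigenvalue of the regularized information matrix. To our knowledge, this is the strongest published global result for this model with noisy, nonstationary and non-PE data.

Three difficulties remain. First, the constancy of $p$ is essential to their method. If $p$ depends on the regressor, the LS estimate generally points in a wrong direction, and no rescaling can correct it. Second, the exponent $\kappa$ exceeds $2/3$ even for bounded regressors, and the result relies on Gaussian noise and on a growth bound. Third, no lower bound accompanies \eqref{old}, so the amount of excitation that the problem requires is left open.

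This paper addresses all three points.
\begin{itemize}
\item We give a recursive algorithm that uses no probabilistic model of the labels, no noise distribution beyond the variance, and no growth bound on the regressors. Its squared error is $O(\sqrt{r_n\log r_n}/\mu_n)$. Here $r_n$ is of the order of $n+\sum_{k\le n}\|\phi_k\|^2$, and $\mu_n$ is the smallest eigenvalue of the difference between the information matrices of the two submodels. Under the hypotheses of \eqref{old}, this replaces $n^\kappa$ by $n^{(1+\delta)/2}\sqrt{\log n}$, and by $\sqrt{n\log n}$ when $r_n=O(n)$.
\item When $r_n=O(n)$, we show that the same estimates converge whenever $\mu_n/\sqrt n\to\infty$. No logarithm appears in this condition.
\item We prove that the condition and the rate are both optimal among all estimators. The lower bounds use Gaussian noise, bounded regressors, and mixing probabilities confined to an arbitrarily short interval.
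\end{itemize}

Section~\ref{pf} introduces the model and the algorithm, and Section~\ref{main} states the results. The proofs are in Section~\ref{proofs}. Section~\ref{ex} works out some examples, and Section~\ref{concl} lists the questions that remain.

\section{Problem Formulation}\label{pf}

\subsection{Notations}

We write $\|x\|$ for the Euclidean norm, $\|x\|_A=(x^\top Ax)^{1/2}$, and $\|A\|_F$ for the Frobenius norm. For symmetric matrices, $A\ge B$ means that $A-B$ is positive semidefinite, and $\lambda_{\min}(A)$, $\lambda_{\max}(A)$ are the extreme eigenvalues. We fix a linear isometry $\svec$ from the symmetric $d\times d$ matrices onto $\R^{d(d+1)/2}$, so that $\svec(A)^\top\svec(B)=\tr(AB)$. The positive and negative parts of a number $x$ are $x^+$ and $x^-$. The Kullback--Leibler divergence is denoted by $\KL$, and the standard normal density by $f_0$. In almost sure statements, the constant in $O(\cdot)$ may depend on the sample path.

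\subsection{Model Description}

We observe $\{\phi_n,y_{n+1}\}_{n\ge1}$, where
\begin{equation}\label{model}
y_{n+1}=z_n\beta^{*\top}\phi_n+w_{n+1}.
\end{equation}
The parameter $\beta^*\in\R^d$, the labels $z_n\in\{-1,1\}$ and the noise $w_{n+1}$ are unknown. Let $\F_n'$ be the $\sigma$-algebra generated by $\phi_n$ and $\{\phi_k,z_k,w_{k+1}\}_{k<n}$, and let $\F_n$ be generated by $\F'_n$ and $z_n$. Put
\[
s_n=1+\|\phi_n\|^2,\qquad r_n=e+\sum_{k=1}^n s_k,\qquad
V_n=\sum_{k=1}^n\phi_k\phi_k^\top,\qquad \lambda_{\min}(n)=\lambda_{\min}(I+V_n).
\]
Replacing $I$ by another positive definite matrix does not change the order of $\lambda_{\min}(n)$. We measure excitation by the \emph{signed information matrix} and its smallest eigenvalue,
\begin{equation}\label{signed}
M_n=\sum_{k=1}^n z_k\phi_k\phi_k^\top,\qquad \mu_n=\lambda_{\min}(M_n).
\end{equation}
Thus $\mu_n$ is the amount by which the submodel $\beta^*$ has been excited more than the submodel $-\beta^*$, in the least favorable direction.

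\begin{assumption}\label{A1}
For all $n$, $\E[w_{n+1}|\F_n]=0$ and $\E[w_{n+1}^2|\F_n]=\sigma^2$, where $\sigma^2$ is known. Moreover, $\sup_n\E[|w_{n+1}|^q|\F_n]<\infty$ a.s.\ for some $q>4$.
\end{assumption}

\begin{assumption}\label{A2}
For some $\rho\in[0,\frac12)$, we have $\mu_n^-=O(r_n^\rho)$ a.s.
\end{assumption}

\begin{remark}
Assumption~\ref{A2} holds in particular if $M_n\ge0$ for all large $n$. It concerns only the realized sequence, and $z_n$ may depend on $\beta^*$, on $\phi_n$ and on the whole past. The pairs $(\beta^*,\{z_n\})$ and $(-\beta^*,\{-z_n\})$ generate the same data, so our convention is that $\beta^*$ names the dominant submodel. Some condition on the labels is unavoidable: without one, $\beta^*$ need not be identifiable up to sign, even under PE (Example~\ref{ex1}).
\end{remark}

\subsection{Recursive Identification Algorithm}

The algorithm extracts magnitudes and signs from two different statistics and then reconciles them.

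First, squaring \eqref{model} removes the label from the conditional mean:
\[
\E[y_{n+1}^2-\sigma^2|\F_n]=\theta^{*\top}\psi_n,\qquad
\theta^*=\svec(\beta^*\beta^{*\top}),\quad \psi_n=\svec(\phi_n\phi_n^\top).
\]
This lifting is standard \citep{vidal,csv,chaganty,cyc}. We estimate $\theta^*$ by weighted LS, using weights to handle large regressors as in \citet{guo96} and \citet{llg25}. The estimate need not converge to $\theta^*$, since the vectors $\psi_n$ may lie in a proper subspace. We use it only as a summary of the magnitudes $|\beta^{*\top}\phi_k|$.

Second, the vector $\sum_{k\le n}\phi_ky_{k+1}$ equals $M_n\beta^*$ plus noise. Although $M_n$ is unknown, every $b\in\R^d$ satisfies
\begin{equation}\label{idea}
(b-\beta^*)^\top M_n(b-\beta^*)=\sum_{k=1}^n z_k\big[(b^\top\phi_k)^2-(\beta^{*\top}\phi_k)^2\big]-2(b-\beta^*)^\top M_n\beta^* .
\end{equation}
So if $M_n>0$, then $\beta^*$ uniquely maximizes $b^\top M_n\beta^*$ among all vectors with the correct magnitudes. Maximizing the correlation with an \emph{anchor} vector under magnitude constraints is an idea of \citet{bahmani} and \citet{goldstein}, who analyzed it for random measurements. Identity \eqref{idea} shows that our particular anchor works for every regressor sequence with $M_n>0$.

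Third, we relax $bb^\top$ to a matrix $B\ge bb^\top$, which makes the problem convex. We also add a second anchor that gives equal weight to all time scales. It is this term that removes the logarithm from the convergence condition.

\begin{algorithm}[ht]
\caption{Anchored recursive identification}\label{alg}
\textbf{Input:} arbitrary $\theta_1\in\R^{d(d+1)/2}$ and $P_1>0$; $g_1=h_1=0\in\R^d$; $r_0=e$.

\textbf{Step 1:} Update of the magnitude information
\[
\theta_{n+1}=\theta_n+\frac{P_n\psi_n\,(y_{n+1}^2-\sigma^2-\theta_n^\top\psi_n)}{s_n+\psi_n^\top P_n\psi_n},\qquad
P_{n+1}=P_n-\frac{P_n\psi_n\psi_n^\top P_n}{s_n+\psi_n^\top P_n\psi_n}.
\]
\textbf{Step 2:} Update of the anchor
\begin{gather*}
r_n=r_{n-1}+s_n,\qquad g_{n+1}=g_n+\phi_ny_{n+1},\qquad h_{n+1}=h_n+\frac{\phi_ny_{n+1}}{\sqrt{r_n}},\\
v_{n+1}=\frac{g_{n+1}}{\sqrt{r_n}}+\frac{h_{n+1}}{\sqrt{\log r_n}}.
\end{gather*}
\textbf{Output:} Let $(b_{n+1},B_{n+1})$ be any solution of
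\begin{equation}\label{sdp}
\min_{b,\;B\ge bb^\top}\ \ 3\,\|\svec(B)-\theta_{n+1}\|_{P_{n+1}^{-1}}-2\,v_{n+1}^\top b .
\end{equation}
Return a leading eigenvector $\beta_{n+1}$ of $B_{n+1}$, scaled so that $\|\beta_{n+1}\|^2=\lambda_{\max}(B_{n+1})$ and $\beta_{n+1}^\top b_{n+1}\ge0$.
\end{algorithm}

The constraint in \eqref{sdp} is the linear matrix inequality $\left(\begin{smallmatrix}B&b\\ b^\top&1\end{smallmatrix}\right)\ge0$. It implies $\|b\|^2\le\|B\|_F$, so the objective is coercive and a solution exists. Steps 1 and 2 need $O(d^4)$ memory and operations. The size of \eqref{sdp} does not depend on $n$, and it has to be solved only when an estimate is wanted. This cost is higher than the $O(d^2)$ cost of the algorithm of \citet{llg25}.

\section{Main Results}\label{main}

We first bound the error $\tilde\beta_n=\beta^*-\beta_n$ of Algorithm~\ref{alg}, and then show that the bounds cannot be improved.

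\begin{theorem}\label{T1}
Under Assumptions \ref{A1}--\ref{A2}, for any initial values,
\begin{equation}\label{rate}
\|\tilde\beta_{n+1}\|^2=O\left(\frac{\sqrt{r_n\log r_n}}{\mu_n^++\sqrt{r_n}}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

The bound \eqref{rate} tends to zero when $\mu_n/\sqrt{r_n\log r_n}\to\infty$. Convergence itself requires less.

\begin{theorem}\label{T2}
Let Assumption \ref{A1} hold, and suppose that $r_{n+1}=O(r_n)$ and
\begin{equation}\label{cond}
\mu_n/\sqrt{r_n}\to\infty\quad\text{a.s.}
\end{equation}
Then $\beta_n\to\beta^*$ a.s. If moreover $\beta^*\ne0$, then in addition to \eqref{rate},
\begin{equation}\label{fast}
\|\tilde\beta_{n+1}\|^2=O\left(\frac{\log r_n}{\lambda_{\min}(P_{n+1}^{-1})}\right)\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{remark}
If $\sum_{k\le n}\|\phi_k\|^2=O(n)$, then $r_n$ has order $n$, the requirement $r_{n+1}=O(r_n)$ is automatic, and \eqref{cond} reads $\mu_n/\sqrt n\to\infty$. The bound \eqref{fast} shows that the algorithm benefits from richer data. For stationary ergodic regressors with a density and a finite second moment, $P_{n+1}^{-1}/n$ has a positive definite limit, and \eqref{fast} becomes $O(\log n/n)$.
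\end{remark}

We next specialize to random labels whose probabilities are unknown and may change with time and with the state. The condition below is an adapted form of the bounded noise condition of \citet{massart}.

\begin{corollary}\label{C1}
Let Assumption \ref{A1} hold. Suppose that $\|\phi_n\|^2=O(n^\delta)$ a.s.\ for some $\delta\in[0,\frac12)$, and that $\Prob(z_n=1|\F_n')\ge p_1$ for all $n$ and some constant $p_1>\frac12$. Then Assumption \ref{A2} holds, and
\begin{equation}\label{cor}
\|\tilde\beta_{n+1}\|^2=O\left(\frac{\sqrt{r_n\log n}}{\lambda_{\min}(n)}\right)
=O\left(\frac{n^{(1+\delta)/2}\sqrt{\log n}}{\lambda_{\min}(n)}\right)\quad\text{a.s.}
\end{equation}
Furthermore, $\beta_n\to\beta^*$ a.s.\ whenever $\lambda_{\min}(n)/\sqrt{r_n}\to\infty$ a.s.
\end{corollary}

\begin{remark}
The hypotheses of \eqref{old} imply those of Corollary~\ref{C1}, after replacing $(\beta^*,z_n)$ by $(-\beta^*,-z_n)$ if $p<\frac12$. The exponent is lowered by
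\[
\kappa-\frac{1+\delta}{2}>\max\Big\{\frac\delta2,\frac{1-\delta}{6}\Big\}\ge\frac18 ,
\]
and the algorithm does not need to know $\delta$. For bounded regressors, the sufficient condition $n^{2/3+\varepsilon}=o(\lambda_{\min}(n))$ becomes $\sqrt n=o(\lambda_{\min}(n))$.
\end{remark}

For the converse results, fix any $\frac12<p_1<p_2\le1$. Let $\mathcal S_d$ be the class of systems \eqref{model} in dimension $d$ such that
\[
w_{n+1}\sim\mathcal N(0,1)\text{ given }\F_n,\qquad \sup_n\|\phi_n\|<\infty\ \text{a.s.},\qquad p_1\le\Prob(z_n=1|\F_n')\le p_2 .
\]
Corollary~\ref{C1} applies to all of them, with $r_n=O(n)$. An \emph{estimator} is any sequence $\hat\beta_{n+1}$ of measurable functions of $\{\phi_k,y_{k+1}\}_{k\le n}$, recursive or not.

\begin{theorem}\label{T3}
For every $K>0$ and every estimator, there is a system in $\mathcal S_3$ such that
\[
\liminf_{n\to\infty}\frac{\lambda_{\min}(n)}{\sqrt n}\ge K\ \text{ a.s.},\qquad\text{but}\qquad \Prob(\hat\beta_n\to\beta^*)<1 .
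\]
\end{theorem}

\begin{theorem}\label{T4}
For every $\alpha\in(\frac12,1]$ there is a constant $c>0$ with the following property. For every estimator, there is a system in $\mathcal S_4$ such that, with probability at least $1/3$, the inequalities
\[
\lambda_{\min}(n)\ge c\,n^\alpha,\qquad
\|\hat\beta_{n+1}-\beta^*\|^2\ge c\,\frac{\sqrt{n\log(en^{1-\alpha})}}{n^\alpha}
\]
hold together for infinitely many $n$.
\end{theorem}

\begin{remark}
Theorem~\ref{T3} shows that $\sqrt n=o(\lambda_{\min}(n))$ cannot be relaxed to $\sqrt n=O(\lambda_{\min}(n))$. Theorem~\ref{T4} shows that $O$ cannot be replaced by $o$ in \eqref{cor} at any excitation level $n^\alpha$ with $\frac12<\alpha<1$, and that the exponent $\frac12$ remains optimal for $\alpha=1$. By \eqref{mulam} below, the same conclusions apply to \eqref{cond} and \eqref{rate}. The interval $[p_1,p_2]$ may be arbitrarily short, but the proofs need $p_1<p_2$. We make no claim of optimality for an exactly constant mixing probability, or when $r_n/n$ is unbounded.
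\end{remark}

\section{Proofs of the Main Results}\label{proofs}

\subsection{Proofs of Theorems \ref{T1}--\ref{T2} and Corollary \ref{C1}}

We use the following classical martingale estimate.

\begin{lemma}[{\citealp[Lemma 1]{laiwei}; see also \citealp[Chapter 4]{chenguo}}]\label{LW}
Let $\{\xi_n,\mathcal G_n\}$ be a martingale difference sequence with $\sup_n\E[|\xi_{n+1}|^{q'}|\mathcal G_n]<\infty$ a.s.\ for some $q'>2$. Let $x_n$ be $\mathcal G_n$-measurable vectors, and let $S_n=S_0+\sum_{k\le n}x_kx_k^\top$ with a constant matrix $S_0>0$. Then
\[
\Big\|\sum_{k=1}^nx_k\xi_{k+1}\Big\|_{S_n^{-1}}^2=O\Big(\log\Big(e+\sum_{k=1}^n\|x_k\|^2\Big)\Big)\quad\text{a.s.}
\]
\end{lemma}

In this subsection, $C$ denotes a finite constant that may depend on the sample path, but not on $n$, and may change from line to line. Put
\[
L_n=\log r_n,\qquad \omega_k=r_k^{-1/2}-r_{k+1}^{-1/2}>0,\qquad
\Gamma_n=1+\frac{\mu_n^+}{\sqrt{r_n}}+\frac1{\sqrt{L_n}}\sum_{k=1}^{n-1}\omega_k\mu_k^+ .
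\]
All the upper bounds follow from one inequality.

\begin{lemma}\label{key}
Let $R_n=\|\svec(B_{n+1})-\theta^*\|_{P_{n+1}^{-1}}$. Under Assumptions \ref{A1}--\ref{A2},
\[
R_n+\Gamma_n\|\tilde\beta_{n+1}\|^2=O(\sqrt{L_n})\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the LS error.} Let $x_k=\psi_k/\sqrt{s_k}$ and
\[
\xi_{k+1}=\frac{y_{k+1}^2-\sigma^2-\theta^{*\top}\psi_k}{\sqrt{s_k}}
=\frac{2z_k\beta^{*\top}\phi_kw_{k+1}+w_{k+1}^2-\sigma^2}{\sqrt{s_k}} .
\]
By Assumption~\ref{A1}, $\{\xi_k,\F_k\}$ is a martingale difference sequence with bounded conditional moments of order $q/2>2$. Also $\|x_k\|^2=\|\phi_k\|^4/s_k\le s_k$. The matrix inversion formula gives
\[
P_{n+1}^{-1}=P_1^{-1}+\sum_{k=1}^nx_kx_k^\top,\qquad
P_{n+1}^{-1}(\theta_{n+1}-\theta^*)=P_1^{-1}(\theta_1-\theta^*)+\sum_{k=1}^nx_k\xi_{k+1}.
\]
Hence, by Lemma~\ref{LW},
\begin{equation}\label{ls}
\|\theta_{n+1}-\theta^*\|_{P_{n+1}^{-1}}\le C\sqrt{L_n}.
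\end{equation}

\emph{Step 2: comparison with the true parameter.} Fix $n$, and write $(b,B)=(b_{n+1},B_{n+1})$. For $k\le n$ let $\ell_k=r_n^{-1/2}+(r_kL_n)^{-1/2}$. Since $s_k/r_k\le\log(r_k/r_{k-1})$ and $r_n\ge L_n\ge1$,
\begin{equation}\label{weights}
\sum_{k=1}^n\ell_k^2s_k\le4,\qquad \max_{k\le n}\ell_k\le2L_n^{-1/2}.
\end{equation}
The anchor decomposes as
\[
v_{n+1}=\bar M\beta^*+\zeta,\qquad
\bar M=\sum_{k=1}^n\ell_kz_k\phi_k\phi_k^\top,\qquad \zeta=\sum_{k=1}^n\ell_k\phi_kw_{k+1}.
\]
Set $u=b-\beta^*$, $\Delta=B-\beta^*\beta^{*\top}$ and
\begin{equation}\label{U}
U=(B-bb^\top)+uu^\top=\Delta-u\beta^{*\top}-\beta^*u^\top .
\end{equation}
From $B\ge bb^\top$ and $uu^\top\le2bb^\top+2\beta^*\beta^{*\top}$ we get
\begin{equation}\label{sandwich}
uu^\top\le U\le2\Delta+4\beta^*\beta^{*\top}.
\end{equation}
The formula for $P_{n+1}^{-1}$ shows that
$R_n^2\ge\lambda_{\min}(P_1^{-1})\|\Delta\|_F^2+\sum_{k\le n}(\phi_k^\top\Delta\phi_k)^2/s_k$.
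Together with \eqref{weights}, \eqref{sandwich} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{two}
\sum_{k=1}^n\ell_k|\phi_k^\top\Delta\phi_k|\le2R_n,\qquad \|u\|^2\le\tr U\le C_0(1+R_n),
\end{equation}
where $C_0\ge1$ depends only on $d$, $P_1$ and $\beta^*$.

The pair $(\beta^*,\beta^*\beta^{*\top})$ is feasible in \eqref{sdp}. Comparing objective values and using the triangle inequality,
\[
3R_n-2u^\top\bar M\beta^*\le6\|\theta_{n+1}-\theta^*\|_{P_{n+1}^{-1}}+2u^\top\zeta .
\]
By \eqref{U} and \eqref{two}, $-2u^\top\bar M\beta^*=\tr(\bar MU)-\tr(\bar M\Delta)\ge\tr(\bar MU)-2R_n$. With \eqref{ls} we obtain
\begin{equation}\label{basic}
R_n+\tr(\bar MU)\le C\sqrt{L_n}+2u^\top\zeta .
\end{equation}

\emph{Step 3: the noise in the anchor.} Apply Lemma~\ref{LW} to the noise $w_{k+1}$, once with $x_k=\phi_k$ and once with $x_k=\phi_k/\sqrt{r_k}$. In both cases, simultaneously for all vectors $u$,
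\[
\Big|u^\top\sum_{k=1}^nx_kw_{k+1}\Big|^2\le CL_n\Big(\|u\|^2+\sum_{k=1}^n(u^\top x_k)^2\Big).
\]
Dividing the first inequality by $r_n$ and the second by $L_n$ yields
\[
|u^\top\zeta|^2\le C\Big(\|u\|^2+L_n\sum_{k=1}^n\ell_k^2(u^\top\phi_k)^2\Big).
\]
By \eqref{weights}, \eqref{sandwich} and \eqref{two},
$\sum_{k\le n}\ell_k^2(u^\top\phi_k)^2\le8R_nL_n^{-1/2}+16\|\beta^*\|^2$.
Therefore $|u^\top\zeta|^2\le C(L_n+\sqrt{L_n}R_n)$, and so $2|u^\top\zeta|\le\frac12R_n+C\sqrt{L_n}$. Now \eqref{basic} becomes
\begin{equation}\label{basic2}
\tfrac12R_n+\tr(\bar MU)\le C\sqrt{L_n}.
\end{equation}

\emph{Step 4: the excitation.} Summation by parts gives
\[
\bar M=\big(1+L_n^{-1/2}\big)\frac{M_n}{\sqrt{r_n}}+\frac1{\sqrt{L_n}}\sum_{k=1}^{n-1}\omega_kM_k .
\]
By Assumption~\ref{A2}, $\mu_n^-/\sqrt{r_n}\to0$ and
$\sum_k\omega_k\mu_k^-\le C\int_1^\infty r^{\rho-3/2}\,dr<\infty$.
Since $L_n\to\infty$, it follows that $\lambda_{\min}(\bar M)\ge\Gamma_n-1-o(1)$. As $U\ge0$, \eqref{basic2} and the bound on $\tr U$ in \eqref{two} imply
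\[
\tfrac14R_n+\Big(\Gamma_n-1+\frac1{4C_0}-o(1)\Big)\tr U\le C\sqrt{L_n}.
\]
Because $\Gamma_n\ge1$, the coefficient of $\tr U$ is at least $\Gamma_n/(8C_0)$ for large $n$. Hence $R_n+\Gamma_n\tr U=O(\sqrt{L_n})$.

\emph{Step 5: the output.} Write $\beta_{n+1}=\sqrt\lambda\,\mathsf e$, where $\lambda=\lambda_{\max}(B)$ and $\mathsf e$ is a unit eigenvector with $t=\mathsf e^\top b\ge0$. Since $t^2\le\|b\|^2\le\lambda$,
\[
\|\beta_{n+1}-b\|^2=(\sqrt\lambda-t)^2+\|b\|^2-t^2\le2(\lambda-t^2)=2\,\mathsf e^\top(B-bb^\top)\mathsf e\le2\tr U .
\]
With $\|u\|^2\le\tr U$ we get $\|\tilde\beta_{n+1}\|^2\le6\tr U$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Use Lemma~\ref{key} and $\Gamma_n\ge1+\mu_n^+/\sqrt{r_n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Condition \eqref{cond} implies Assumption~\ref{A2}. Since $r_{k+1}/r_k$ is bounded,
\[
\omega_k\sqrt{r_k}=1-\sqrt{r_k/r_{k+1}}\ge C^{-1}\log(r_{k+1}/r_k).
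\]
The logarithms sum to $L_n-L_1$ over $1\le k<n$. Hence \eqref{cond} gives $L_n^{-1}\sum_{k<n}\omega_k\mu_k^+\to\infty$. So $\Gamma_n/\sqrt{L_n}\to\infty$, and $\tilde\beta_n\to0$ by Lemma~\ref{key}.

For \eqref{fast}, note that $\beta_{n+1}\beta_{n+1}^\top$ is a best approximation of $B_{n+1}$ of rank at most one in the Frobenius norm. Therefore
\[
\|\beta_{n+1}\beta_{n+1}^\top-\beta^*\beta^{*\top}\|_F^2\le4\|B_{n+1}-\beta^*\beta^{*\top}\|_F^2\le\frac{4R_n^2}{\lambda_{\min}(P_{n+1}^{-1})}.
\]
For any vectors $x,y$, the matrix $xx^\top-yy^\top$ is the symmetric part of $(x-y)(x+y)^\top$, so $\|xx^\top-yy^\top\|_F^2\ge\frac12\|x-y\|^2\|x+y\|^2$. Since $\|\beta_{n+1}+\beta^*\|\to2\|\beta^*\|>0$ and $R_n^2=O(L_n)$, the bound \eqref{fast} follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $m=2p_1-1>0$ and $m_k=\E[z_k|\F_k']\ge m$. Apply Lemma~\ref{LW} with $\mathcal G_k=\F_k'$, $x_k=\psi_k$ and $\xi_{k+1}=z_k-m_k$. For all unit vectors $u$ and all $n\ge2$,
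\begin{align*}
\Big|\sum_{k=1}^n(z_k-m_k)(u^\top\phi_k)^2\Big|
&\le C\sqrt{\log n}\,\Big(1+\sum_{k=1}^n(u^\top\phi_k)^4\Big)^{1/2}\\
&\le C\sqrt{n^\delta\log n}\,(1+u^\top V_nu)^{1/2}
\le\frac m2(1+u^\top V_nu)+Cn^\delta\log n .
\end{align*}
Consequently
\begin{equation}\label{mulam}
\frac m2\lambda_{\min}(n)-Cn^\delta\log n\le\mu_n\le\lambda_{\min}(n),
\end{equation}
the upper bound being trivial. Since $r_n\ge n$, Assumption~\ref{A2} holds with any $\rho\in(\delta,\frac12)$, and $\mu_n+\sqrt{r_n}\ge\frac m2\lambda_{\min}(n)$ for large $n$. Also $r_n=O(n^{1+\delta})$ and $r_{n+1}/r_n\to1$. Both assertions now follow from Theorems \ref{T1} and \ref{T2}.
\end{proof}

\subsection{Proofs of Theorems \ref{T3}--\ref{T4}}

Two effects are combined. If the signal has a small size $x$, a change in the mixing probability can hide a change of the parameter from the mean of the output. Only the second moment then carries information, at the rate $x^4$ per observation. The same effect lies behind the $n^{-1/4}$ rate for balanced mixtures in \citet{cyc}. In addition, feedback can hide an amount of information of order $\log n$, by spending it on ever finer digits of a nuisance coordinate. This is related to the example of \citet{laiwei} in which LS fails under logarithmic excitation, although here we must defeat every estimator.

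We begin with a standard moment comparison (cf.\ \citealp{wuyang}), whose short proof we include.

\begin{lemma}\label{chi}
Let $X$ and $X'$ take values in $[-h,h]$, $h\le2$, and have the same first $l\ge1$ moments. Let $f$ and $f'$ be their densities after adding independent $\mathcal N(0,1)$ noise. Then $\int(f-f')^2/f'\le4e^{18}h^{2l+2}$.
\end{lemma}

\begin{proof}
After subtracting the common mean, both variables are centered, are bounded by $2h$, and have variance at most $4$. Let $H_j$ be the Hermite polynomials, which are orthogonal under $f_0$ and satisfy $\int H_j^2f_0=j!$. Then
$f(y)=f_0(y)\E e^{Xy-X^2/2}=f_0(y)\sum_j\E[X^j]H_j(y)/j!$, and likewise for $f'$. Jensen's inequality gives $f'\ge e^{-2}f_0$. Hence
\[
\int\frac{(f-f')^2}{f'}\le e^2\sum_{j>l}\frac{4(2h)^{2j}}{j!}\le4e^2\Big(\frac h2\Big)^{2l+2}\sum_{j\ge0}\frac{16^j}{j!}\le4e^{18}h^{2l+2}.\qedhere
\]
\end{proof}

\paragraph{A family of feedback systems.}
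Choose $m\in(0,1)$ and $\eta\in(0,\frac12]$ such that
\[
\Big[\frac m{1+\eta},\frac m{1-\eta}\Big]\subset[2p_1-1,\,2p_2-1].
\]
Let $x_k\in(0,1]$ be a deterministic sequence. For $b\in[(1-\eta)x_k,(1+\eta)x_k]$, let $f_k(\cdot\,;b)$ be the density of $zb+w$, where $w\sim\mathcal N(0,1)$ and $z=\pm1$ are independent and $\E z=mx_k/b$. Then $\Prob(z=1)\in[p_1,p_2]$, and the first three moments of $zb$ are
\begin{equation}\label{moments}
mx_k,\qquad b^2,\qquad mx_kb^2 .
\end{equation}
Let $\nu$ be the law of $a=\sum_{j\ge1}a_j3^{-j}$, where the digits $a_j$ are independent and uniform on $\{0,2\}$. The competing parameters are
\[
\beta^a=(0,a,1)^\top,\qquad\beta^\circ=(1,0,0)^\top .
\]

We draw $a$ from $\nu$ and generate a \emph{record}, which consists of some leading digits of $a$, auxiliary variables $\gamma_k$, and outputs $y_{k+1}$. The regressors will be functions of the record. The \emph{current cell} is the set of points in the support of $\nu$ that agree with all digits disclosed so far. To a record containing $y_2,\dots,y_k$ we attach the probability measure
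\begin{equation}\label{post}
\pi(da)\ \propto\ \mathbb I_{\{a\in\text{current cell}\}}\prod_{i=1}^{k-1}f_i(y_{i+1};\beta^{a\top}\phi_i)\,\nu(da).
\end{equation}
Time step $k$ consists of three operations.
\begin{enumerate}
\item As long as the $\pi$-probability that the first undisclosed digit equals $0$ lies outside $[\frac13,\frac23]$, disclose that digit and update $\pi$. When this stops, let $J_k$ be the total number of disclosed digits, $\mathcal H_k$ the $\sigma$-algebra of the record, $\pi_k$ the measure \eqref{post}, and $\hat a_k$ its mean. Put $\tau_k(a)=3^{J_k}(a-\hat a_k)$ and $\varsigma_k=\int\tau_k^2\,d\pi_k$.
\item Draw $\gamma_k$ independently and uniformly from $\{-1,0,1\}$, and set
\begin{equation}\label{design}
\phi_k=x_k\Big(\sqrt{1+\eta^2\gamma_k^2\varsigma_k},\ \ \eta\gamma_k3^{J_k},\ \ 1-\eta\gamma_k3^{J_k}\hat a_k\Big)^\top .
\end{equation}
\item Let $b=\beta^{a\top}\phi_k$. Draw $z_k=\pm1$ with mean $mx_k/b$ and an independent $w_{k+1}\sim\mathcal N(0,1)$, and record $y_{k+1}=z_kb+w_{k+1}$.
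\end{enumerate}

We check that this is well defined. The current cell has diameter $3^{-J_k}$, so $|\tau_k|\le1$ on it. By \eqref{design},
\begin{equation}\label{match}
\beta^{a\top}\phi_k=x_k\big(1+\eta\gamma_k\tau_k(a)\big),\qquad
(\beta^{\circ\top}\phi_k)^2=\int(\beta^{a\top}\phi_k)^2\,\pi_k(da).
\end{equation}
Thus $\beta^{\circ\top}\phi_k$, and $\beta^{a\top}\phi_k$ for $a$ in this or any later cell, lie in $[(1-\eta)x_k,(1+\eta)x_k]$. The product in \eqref{post} is positive and continuous on a compact cell. It is therefore nearly constant on all sufficiently small subcells, and operation 1 terminates whatever the outputs are. On termination, the two subcells of the current cell are at distance $3^{-J_k-1}$ and each has $\pi_k$-mass at least $\frac13$. Hence
\begin{equation}\label{var}
2/81\le\varsigma_k\le1 .
\end{equation}

Let $Q$ be the resulting law. By Bayes' formula, $\pi$ is the conditional law of $a$ given the record under $Q$. For fixed $a$, the rules define a system $Q^a$ of the form \eqref{model} with parameter $\beta^a$, and $Q=\int Q^a\,\nu(da)$.

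We define a further system $Q^\circ$, with parameter $\beta^\circ$, by making two changes. Each disclosed digit is drawn at random according to the current measure \eqref{post}, and $b=\beta^{\circ\top}\phi_k$ is used in operation 3. All these systems meet the requirements of $\mathcal S_3$ on the noise and the labels.

\begin{lemma}\label{hide}
There are constants $c_0,C_1>0$, depending only on $\eta$, such that the following statements hold.
\begin{enumerate}
\item[(i)] For the record of the first $n\le\infty$ steps, $\KL(Q^\circ\|Q)\le C_1\sum_{k\le n}x_k^8$.
\item[(ii)] For $T\ge1$, $\;Q(3^{J_n}>T)\le T^{-c_0}\exp\big(C_1\sum_{k\le n}x_k^4\big)$.
\item[(iii)] $\|\phi_k\|\le2x_k3^{J_k}$ and $\E_Q[\phi_k\phi_k^\top|\mathcal H_k]\ge c_0x_k^2I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given the preceding record, the digits and $\gamma_k$ have the same conditional laws under $Q^\circ$ and $Q$. The conditional densities of $y_{k+1}$ are $f_k(\cdot\,;\beta^{\circ\top}\phi_k)$ and $\int f_k(\cdot\,;\beta^{a\top}\phi_k)\pi_k(da)$. By \eqref{moments} and \eqref{match}, Lemma~\ref{chi} applies with $l=3$ and $h=2x_k$. The $\chi^2$ divergence dominates $\KL$, so the chain rule proves the claim for finite $n$. The divergence for the infinite record is the supremum of those for finite $n$.

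(ii) Let $q_j$ be the $\pi$-probability, just before the $j$th disclosure, of the value that is then disclosed. Put $Y=\prod_{j\le J_n}(2q_j)$. Suppose that the two values of a digit have probabilities $p$ and $1-p$ when it is disclosed. Then $p\notin[\frac13,\frac23]$, and under $Q$ the conditional mean of $(2q_j)^{-1/2}$ is
\[
\frac{\sqrt p+\sqrt{1-p}}{\sqrt2}\le\varrho:=\frac{1+\sqrt2}{\sqrt6}<1 .
\]
Index the entries of the record one by one. The running product of the factors $\varrho^{-1}(2q_j)^{-1/2}$ is then a nonnegative supermartingale, and the end of step $n$ is a finite stopping time. Hence
\begin{equation}\label{super}
\E_Q[\varrho^{-J_n}Y^{-1/2}]\le1 .
\end{equation}
Let $Q'$ be defined as $Q$, with the same rule \eqref{post}, except that the outputs $y_{k+1}\sim\mathcal N(mx_k,1)$ are drawn independently of $a$ and of the past. Under $Q'$ each disclosed digit is uniform given the record. So $2q_j$ has conditional mean one, and $\E_{Q'}Y\le1$. For $a$ and the first $n$ steps, the density of $Q$ with respect to $Q'$ is
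\[
Z=\prod_{k=1}^n\frac{f_k(y_{k+1};\beta^{a\top}\phi_k)}{f_0(y_{k+1}-mx_k)} .
\]
Lemma~\ref{chi} with $l=1$ and $X'\equiv mx_k$ gives $\E_{Q'}Z^2\le\prod_{k\le n}(1+C_1x_k^4)$. By \eqref{super} and two applications of the Cauchy--Schwarz inequality,
\[
\E_Q\varrho^{-J_n/2}\le(\E_QY^{1/2})^{1/2}=(\E_{Q'}[ZY^{1/2}])^{1/2}\le(\E_{Q'}Z^2)^{1/4}.
\]
Markov's inequality now gives (ii) for any $c_0>0$ with $3^{c_0}\le\varrho^{-1/2}$.

(iii) The norm bound follows from \eqref{design}, since $\eta\le\frac12$ and $\varsigma_k,\hat a_k\in[0,1]$. For $u\in\R^3$, let $\Lambda_\gamma$ be the value of $u^\top\phi_k/x_k$ when $\gamma_k=\gamma$. Then
\begin{gather*}
\Lambda_1+\Lambda_{-1}-2\Lambda_0=2u_1\big(\sqrt{1+\eta^2\varsigma_k}-1\big),\qquad \Lambda_0=u_1+u_3,\\
\Lambda_1-\Lambda_{-1}=2\eta3^{J_k}(u_2-\hat a_ku_3).
\end{gather*}
By \eqref{var}, these identities bound $|u_1|$, $|u_3|$ and $|u_2|$ in turn by a constant, depending only on $\eta$, times $\max_\gamma|\Lambda_\gamma|$. Thus $\frac13\sum_\gamma\Lambda_\gamma^2\ge c_0\|u\|^2$ if $c_0$ is small enough.
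\end{proof}

For the next two proofs, fix $\varepsilon\in(0,1]$ with $C_1\varepsilon\le c_0/32$, and let
\[
D_k=\phi_k\phi_k^\top-\E_Q[\phi_k\phi_k^\top|\mathcal H_k],\qquad\text{so that}\qquad
\E_Q[\|D_k\|_F^2|\mathcal H_k]\le16x_k^43^{4J_k}.
\]
We also use the fact that replacing $(\beta^*,\phi_k)$ by $(t\beta^*,\phi_k/t)$ leaves the labels and the outputs unchanged.

\begin{proof}[Proof of Theorem \ref{T3}]
Take $x_k^4=\varepsilon/k$. By Lemma~\ref{hide}(ii),
\[
Q(3^{J_n}>n^{1/16})\le n^{-c_0/16}(en)^{c_0/32}.
\]
These probabilities are summable along $n=2^i$, and $J_n$ is nondecreasing. By the Borel--Cantelli lemma, $3^{J_n}=O(n^{1/16})$ $Q$-a.s. Hence the regressors are bounded, and $\E_Q[\|D_k\|_F^2|\mathcal H_k]=O(k^{-3/4})$. The series $\sum_kk^{-1/2}D_k$ has summable conditional variances, so it converges a.s. Kronecker's lemma gives $\sum_{k\le n}D_k=o(\sqrt n)$, and Lemma~\ref{hide}(iii) yields
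\[
\liminf_{n\to\infty}\lambda_{\min}(V_n)/\sqrt n\ge2c_0\sqrt\varepsilon\quad Q\text{-a.s.}
\]
This bound and the boundedness of the regressors hold $Q^a$-a.s.\ for $\nu$-almost every $a$. They also hold $Q^\circ$-a.s., because $\sum_kx_k^8<\infty$, so that $Q^\circ$ is absolutely continuous with respect to $Q$ by Lemma~\ref{hide}(i).

Now rescale all systems with $t^2=2c_0\sqrt\varepsilon/K$. Then $Q^\circ$ and $\nu$-almost all $Q^a$ belong to $\mathcal S_3$ and have the required excitation. Suppose that an estimator converges a.s.\ to the true parameter in each of them. Its first coordinate tends to $0$ under almost all $Q^a$, hence $Q$-a.s., and hence $Q^\circ$-a.s. But the first coordinate of the true parameter under $Q^\circ$ is $t\ne0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
\emph{Step 1: one episode.} Fix $A\ge16$ with $A^{-c_0/8}\le0.02$. For large $N$, put
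\[
H=AN^{1-\alpha},\qquad x=\Big(\frac{\varepsilon\log H}N\Big)^{1/4},\qquad t=t(N)=x\sqrt H .
\]
Since $\alpha>\frac12$,
\begin{equation}\label{tN}
t^2=A\,\frac{\sqrt{\varepsilon N\log H}}{N^\alpha}\to0\qquad(N\to\infty).
\end{equation}
Run the construction for $N$ steps with $x_k=x$, and rescale it to have regressors $\bar\phi_k=\phi_k/t$ and parameters $t\beta^a$, $t\beta^\circ$. By Lemma~\ref{hide}(ii),
\[
Q(3^{J_N}>H^{1/4})\le H^{C_1\varepsilon-c_0/4}\le0.02 .
\]
Outside this event, $\|\bar\phi_k\|\le2H^{-1/4}\le1$ for all $k\le N$. The martingale differences $D_k\mathbb I_{\{3^{J_k}\le H^{1/4}\}}$ have second moments at most $16x^4H$. By Chebyshev's inequality, the Frobenius norm of their sum exceeds $c_0Nx^2/2$ with probability at most $64H/(c_0^2N)=o(1)$. Let $c_1=\min\{1,c_0/(2A)\}$. By Lemma~\ref{hide}(iii), with $Q$-probability at least $0.98-o(1)$,
\begin{equation}\label{good}
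\max_{k\le N}\|\bar\phi_k\|\le1,\qquad\sum_{k=1}^N\bar\phi_k\bar\phi_k^\top\ge c_1N^\alpha I .
\end{equation}
Since $Nx^8\to0$, Lemma~\ref{hide}(i) and Pinsker's inequality show that the total variation distance between the laws of the record under $Q^\circ$ and $Q$ is $o(1)$.

Finally, from the first time that $\|\bar\phi_k\|$ would exceed $1$, we use the regressor $0$ and the mixing probability $p_1$ instead. The modified data arise from the record by the same random transformation under $Q$ and $Q^\circ$. So the distance remains $o(1)$, and the lower bound on the probability of \eqref{good} is preserved. We call the modified rules \emph{episode} $\iota$, where $\iota$ is either $\circ$ or a point $a$.

\emph{Step 2: concatenation.} By a \emph{design} we mean a rule that chooses the regressor and a mixing probability in $[p_1,p_2]$ from the past outputs and from auxiliary randomness. Each episode is a design, and a design can be run with any parameter. Suppose that its regressors have norm at most $2$, and run it with two parameters $\beta$ and $\beta'$. By convexity, each output contributes at most $2\|\beta-\beta'\|^2$ to the $\KL$ divergence. By Pinsker's inequality, the laws of the first $n$ steps are therefore within total variation distance
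\begin{equation}\label{tv}
\sqrt n\,\|\beta-\beta'\| .
\end{equation}

Fix an estimator in dimension $4$. We construct inductively times $n_i$, numbers $t_i$, vectors $\vartheta_i\in\R^3$ with $\|\vartheta_i\|\le1$, and a design up to time $n_i$. Start from $n_0=0$, $t_0=1$ and $\vartheta_0=0$. Given stage $i-1$, take $N$ large and put $t_i=t(N)$ and $n_i=n_{i-1}+2N$. For each $\iota$, extend the design as follows. For $N$ steps use the regressor $(1,0,0,0)^\top$ and the mixing probability $p_1$. Then run episode $\iota$ afresh, with its regressors embedded as
\[
\begin{pmatrix}-\vartheta_{i-1}^\top\bar\phi_k\\ \bar\phi_k\end{pmatrix},
\qquad\text{and pair this design with the parameter}\qquad
\beta(\iota)=\begin{pmatrix}1\\ \vartheta_{i-1}+t_i\beta^\iota\end{pmatrix}.
\]
The inner product of these two vectors is $t_i\beta^{\iota\top}\bar\phi_k$, exactly as in Step 1. All regressors have norm at most $2$.

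For each $\iota$, the old block of $n_{i-1}$ steps and the two new blocks are independent. By \eqref{tv} and \eqref{tN}, the law of the old block is within $o(1)$ of its law under $(1,\vartheta_{i-1}^\top)^\top$, uniformly in $\iota$, as $N\to\infty$. The law of the second block does not depend on $\iota$. Let $\Prob^\circ$ be the law of the data up to time $n_i$ for $\iota=\circ$, and let $\bar\Prob$ be the $\nu$-mixture of the laws for $\iota=a$. By Step 1, their total variation distance is $o(1)$.

For $u=(u_0,u')\in\R\times\R^3$ we have $\|u\|^2\le3(u_0^2+\|u'-u_0\vartheta_{i-1}\|^2)$. Hence on the event \eqref{good},
\[
u^\top V_{n_i}u\ge Nu_0^2+c_1N^\alpha\|u'-u_0\vartheta_{i-1}\|^2\ge\tfrac13c_1N^\alpha\|u\|^2 .
\]
Let $G=\{\lambda_{\min}(n_i)\ge c_1N^\alpha/3\}$ and $W=\{\|\hat\beta_{n_i+1}-\beta(\circ)\|<t_i/2\}$. For large $N$,
\[
\Prob^\circ(G\setminus W)+\bar\Prob(G\cap W)\ge\bar\Prob(G)-o(1)\ge0.9 .
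\]
Moreover, $\|\beta(a)-\beta(\circ)\|\ge t_i$ for every $a$. So there is an index $\iota$ such that the event
\[
\mathcal E_i=G\cap\{\|\hat\beta_{n_i+1}-\beta(\iota)\|\ge t_i/2\}
\]
has probability at least $0.45$ under the design and the parameter with that index. We keep this design and put $\vartheta_i=\vartheta_{i-1}+t_i\beta^\iota$. In choosing $N$ we also require
\[
N\ge n_{i-1},\qquad t_i\le\tfrac1{20}\min\{t_{i-1},(1+n_{i-1})^{-1/2}\}.
\]
Since $\|\beta^\iota\|\le\sqrt2$, this ensures $\|\vartheta_i\|\le2t_1\le1$, and the induction can continue.

\emph{Step 3: the limit system.} The vectors $\vartheta_i$ converge to some $\vartheta^*$, with
\[
\|\vartheta^*-\vartheta_i\|\le2t_{i+1}\le\tfrac1{10}\min\{t_i,n_i^{-1/2}\}\qquad(i\ge1).
\]
Run the infinite design with $\beta^*=(1,\vartheta^{*\top})^\top$. This system belongs to $\mathcal S_4$. By \eqref{tv}, it gives each $\mathcal E_i$ probability at least $0.35$. Hence infinitely many $\mathcal E_i$ occur with probability at least $0.35$. On $\mathcal E_i$ we have $\lambda_{\min}(n_i)\ge c_1N^\alpha/3$ and $\|\hat\beta_{n_i+1}-\beta^*\|\ge0.4\,t_i$, where $N$ is the value chosen at stage $i$. Finally, $2N\le n_i\le3N$ and $H\ge en_i^{1-\alpha}$. The theorem now follows from \eqref{tN}.
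\end{proof}

\section{Illustrative Examples}\label{ex}

The examples below are analytical. In each of them the noise is i.i.d.\ standard Gaussian and independent of the regressors and the labels.

\begin{example}[Regressor-dependent mixing]\label{ex1}
Let $d=2$ and $\beta^*=(1,1)^\top$, and let $\phi_n$ alternate between $(1,0)^\top$ and $(0,1)^\top$. The labels are independent, with $\Prob(z_n=1)=0.9$ for the first regressor and $0.6$ for the second. The LS estimate converges to $(0.8,0.2)^\top$. The estimate of \citet{llg25} is a scalar multiple of the LS estimate, so it cannot converge to $\beta^*$. The squared outputs alone are not sufficient either, since their law is the same for $(1,1)^\top$ and $(1,-1)^\top$. On the other hand, $\mu_n/n\to0.1$, and Theorem~\ref{T1} gives $\|\tilde\beta_n\|^2=O(\sqrt{\log n/n})$.

The parameter $(1,-1)^\top$ with the probabilities $0.9$ and $0.4$ produces data with exactly the same law. Thus PE does not identify the parameter when the labels are unrestricted.
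\end{example}

\begin{example}[Markov switching]
Let the regressors be bounded. Let $\{z_n\}$ be an irreducible aperiodic Markov chain, independent of the regressors, with stationary mean $\bar m>0$. Its conditional probability of the value $1$ may often be far below $\frac12$. We can write $z_k-\bar m=\sum_{j\le k}\varrho^{k-j}\xi_j$, where $|\varrho|<1$, the $\xi_j$ are bounded, and they are martingale differences for $j\ge2$. Given the regressors, each entry of $M_n-\bar mV_n$ is a linear combination of $\xi_1,\dots,\xi_n$ with uniformly bounded coefficients. Azuma's inequality and the Borel--Cantelli lemma show that it is $O(\sqrt{n\log n})$ a.s. Therefore, if $\sqrt{n\log n}=o(\lambda_{\min}(n))$, then $\mu_n/\lambda_{\min}(n)\to\bar m$, and Theorem~\ref{T1} gives $\|\tilde\beta_{n+1}\|^2=O(\sqrt{n\log n}/\lambda_{\min}(n))$.
\end{example}

\begin{example}[Fading excitation]
\citet{llg25} simulate the regressors $\phi_{n+1}=0.8\phi_n+n^{-1/10}e_{n+1}$, with i.i.d.\ standard Gaussian $e_n$ and $p=0.6$. These regressors are a.s.\ bounded and, as noted there, satisfy $n^{4/5}=O(\lambda_{\min}(n))$. The bound \eqref{old} on the squared error is $O(n^{-2/15+\varepsilon})$ for every $\varepsilon>0$, whereas Corollary~\ref{C1} gives $O(n^{-3/10}\sqrt{\log n})$ for Algorithm~\ref{alg}.
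\end{example}

\section{Concluding Remarks}\label{concl}

A symmetric MLR can be learned recursively from feedback data without a model for its labels, as long as one submodel dominates the information matrix by a sufficient margin. For mean-square bounded regressors, any margin of larger order than $\sqrt n$ suffices, and the squared error is at most of order $\sqrt{n\log n}$ divided by the margin. No estimator can improve either statement, even when the mixing probability varies only slightly. It remains open whether $\sqrt{r_n}$ can be replaced by $\sqrt n$ in \eqref{rate} for rapidly growing regressors, and whether the same guarantees can be reached with $O(d^2)$ operations per step. The sharp excitation condition for asymmetric submodels under general switching is also not settled here.

\end{document}
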